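# Quantum channel verification against an adaptive forger

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarial channel discrimination, whoever runs the device works against the tester under both hypotheses. We study the case in which this party wants to be accepted under both. A prover who owns a channel $\mathcal N$ cooperates, while a forger who owns a channel $\mathcal M$ tries to pass for the prover. Both choose their inputs adaptively and receive the channel environment, and the tester sees only the outputs. For every pair of finite-dimensional channels and every type-I error in $(0,1)$, we determine the optimal type-II exponent, with an exponential strong converse whenever it is finite. The exponent is the supremum of a regularized minimum output divergence over references $R$ of arbitrary finite dimension and outputs of $\mathcal N$ with $H(B|R)\ge0$. The reference is built from earlier outputs, and the constraint says that it can be rebuilt as fast as it is consumed. The exponent vanishes exactly when $\mathcal N$ is a pre-processing of $\mathcal M$, and we give single-letter expressions for three families. In contrast to the best and worst cases, adaptivity can change the exponent, in favor of either side.

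---

The Stein exponent of quantum channel discrimination is known in two opposite situations. In the best case the tester controls the inputs, and the exponent is the regularized channel relative entropy [2, 3]. Its strong converse was proved recently [4–7]. In the worst case, introduced by Fang, Fawzi and Fawzi [1] following classical work [8], an adversary controls the inputs and has access to the environment. The exponent is then the regularized minimum output divergence. In both situations adaptive strategies leave the exponent unchanged. Later work treats a tester and a jammer who control separate inputs [9], and a tester who probes one channel against a family of channels [10].

The worst-case model was motivated by the verification of untrusted devices. However, it lets the owner of the *good* device choose inputs so as to be rejected. A manufacturer who really has the good device would do the opposite and help the tester. This suggests a third problem, which to our knowledge has not been studied: how convincingly can the owner of one channel prove that it is not using another, when nothing but channel outputs reaches the tester?

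This problem does not reduce to the known ones. The tester has no reference system and sends no messages. The prover can nevertheless become entangled with the tester, since it holds the environments of the outputs already delivered, as in Winter's coherent feedback model [11]. Earlier outputs can thus serve as a reference for later ones. Each round may produce or consume this entanglement, and the forger has the same kind of access.

We solve the problem for all finite-dimensional channels. The answer is the divergence of [1], maximized over reference-assisted inputs subject to a single entropic constraint. It holds at every fixed type-I error. It also shows that access to the environment, which does not affect the worst-case exponent, can decide whether verification is possible at all.

*Channel verification.—* Let $\mathcal N,\mathcal M\in\mathrm{CPTP}(A\!:\!B)$ have Stinespring isometries $U,V:A\to BE$. Strategies are those of [1]. In round $i$, the owner of the device applies an arbitrary channel to its memory and the previous environment $E_{i-1}$. This produces an input $A_i$ and a new memory of arbitrary finite dimension. The device is applied to $A_i$, the tester receives $B_i$, and the owner receives $E_i$. Let $\mathscr A_n$ and $\mathscr B_n$ be the sets of states on $B^n$ that can be generated with $\mathcal N$ and $\mathcal M$, respectively. Non-adaptive strategies generate the subsets $\mathscr A_n'$ and $\mathscr B_n'$ of outputs of $\mathcal N^{\otimes n}$ and $\mathcal M^{\otimes n}$.

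The tester announces a test $0\le T\le I$ on $B^n$, and both the prover and the forger try to pass it. Put $\beta(\mathscr B_n,T):=\sup_{\sigma\in\mathscr B_n}\operatorname{Tr}\sigma T$ and
$$
\beta^{\rm ver}_{n,\varepsilon}(\mathcal N\|\mathcal M):=\inf_{0\le T\le I}\big\{\beta(\mathscr B_n,T):\ \operatorname{Tr}\rho T\ge1-\varepsilon\ \text{ for some }\rho\in\mathscr A_n\big\}.
$$
Replacing "some" by "every" gives the quantity studied in [1].

*Stein's lemma for verification.—* Logarithms are natural, and identity maps are often omitted. For a state $\rho_{RB}$, let
$$
D^\infty(\rho_{RB}\|\mathcal M):=\lim_{m\to\infty}\frac1m\min_{\sigma}D\big(\rho_{RB}^{\otimes m}\,\big\|\,(\mathrm{id}_R\otimes\mathcal M)^{\otimes m}(\sigma)\big),
$$
where $\sigma$ ranges over states on $R^mA^m$. This is the regularized minimum output divergence of [1] between the channel that always outputs $\rho_{RB}$ and $\mathrm{id}_R\otimes\mathcal M$. We define the *verification divergence*
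$$
D^{\rm ver}(\mathcal N\|\mathcal M):=\sup\big\{D^\infty(\rho_{RB}\|\mathcal M):\ \rho_{RB}=\mathcal N(\rho_{RA}),\ H(B|R)_\rho\ge0\big\}.\tag{1}
$$
The supremum runs over all finite-dimensional $R$ and all states $\rho_{RA}$.

**Theorem 1** (Stein's lemma for verification.) *Let $\mathcal N,\mathcal M\in\mathrm{CPTP}(A\!:\!B)$ be finite-dimensional. For every $\varepsilon\in(0,1)$,*
$$
\lim_{n\to\infty}-\frac1n\log\beta^{\rm ver}_{n,\varepsilon}(\mathcal N\|\mathcal M)=D^{\rm ver}(\mathcal N\|\mathcal M).
$$
*The exponent is finite if and only if $\operatorname{supp}\mathcal N(I)\subseteq\operatorname{supp}\mathcal M(I)$. In that case, for every $r>D^{\rm ver}(\mathcal N\|\mathcal M)$ there is $c>0$ such that, for all large $n$, every test with $\beta(\mathscr B_n,T)\le e^{-nr}$ satisfies $\operatorname{Tr}\rho T\le e^{-cn}$ for all $\rho\in\mathscr A_n$.*

The constraint in (1) is an entanglement budget. Since the prover purifies everything the tester holds, their entanglement is $H(R)$ before a round and $H(RB)$ after it. A round can be repeated indefinitely when $H(B|R)\ge0$. The constraint can matter: for the $d$-dimensional identity against the completely depolarizing channel, (1) equals $\log d$ with it and $2\log d$ without it.

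*Dual formula and proof outline for Theorem 1.—* The converse rests on a second expression, which involves one use of each channel and no limit.

**Proposition 2** (Dual formula.) *Suppose $\operatorname{supp}\mathcal N(I)\subseteq\operatorname{supp}\mathcal M(I)$, and take $B$ to be the latter space. Then $D^{\rm ver}(\mathcal N\|\mathcal M)$ equals*
$$
D^*:=\sup\big\{\operatorname{Tr}\rho_{RB}\log Y-\operatorname{Tr}\rho_R\log Z:\ \mathcal M^\dagger(Y)\le Z\otimes I_A,\ H(B|R)_\rho\ge0\big\},\tag{2}
$$
*where the supremum is over finite-dimensional $R$, states $\rho_{RB}=\mathcal N(\rho_{RA})$, and positive definite $Y_{RB}$ and $Z_R$.*

For the achievable part, the prover first spends some rounds creating entanglement with the tester. The two parties convert it into copies of a purification of $\rho_{RA}$. The prover then sends the $A$ systems through the channel, and the tester applies the test of [1]. That test is sound even if the forger has full control of $R$, so the preparation need not be trusted. It barely disturbs the honest state, whose entanglement is recycled for the next stage.

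For the converse part, semidefinite duality turns a test into a sequence of operators $Y_i$ with $\mathcal M^\dagger(Y_i)\le Y_{i-1}\otimes I$. The expectations of $\log Y_i$ telescope, and so do the conditional entropies, which bounds the exponent on average. The difficulty is to pass to a strong converse. The recent proofs for the best case [4, 5, 7] use linear approximations of a dilation, whereas our constraint is nonlinear in the state. We therefore build weight operators on the prover's memory that track its entanglement linearly. We then run the three-term argument of Wang and Yang [5] in seminorms adapted to these weights and to a sequential forger. Full proofs are in the Supplemental Material.

*Exact exponents and the role of adaptivity.—* We first identify when verification fails, and what a noiseless side channel is worth.

**Corollary 3** (Zero exponent and side channels.)

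(a) *$D^{\rm ver}(\mathcal N\|\mathcal M)=0$ if and only if $\mathcal N=\mathcal M\circ\Lambda$ for some channel $\Lambda$.*

(b) *For a finite-dimensional system $Q$, the exponent $D^{\rm ver}(\mathcal N\otimes\mathrm{id}_Q\|\mathcal M\otimes\mathrm{id}_Q)$ is given by (1) with the constraint $H(B|R)\ge-\log|Q|$. In particular, the side channel is useless if $\mathcal N$ is entanglement breaking.*

Next, let $\mathcal N^c$ be the complementary channel, let $[x]_+=\max\{x,0\}$, and let $d=|B|\ge 2$. For a distribution $p$ on $\mathbb Z_d^2$, let $\mathcal W_p$ be the channel that applies the Weyl operator labeled $g$ with probability $p(g)$.

**Corollary 4** (Single-letter exponents.)

(a) *If $\mathcal M$ replaces every input by a state $\sigma>0$, the exponent is the value of a concave maximization over input states,*
$$
D^{\rm ver}(\mathcal N\|\mathcal M)=\max_{\rho}\big\{-\operatorname{Tr}\mathcal N(\rho)\log\sigma-[H(\mathcal N^c(\rho))-H(\rho)]_+\big\}.
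$$

(b) *If $H(p)\ge\log d$, then $D^{\rm ver}(\mathcal W_p\|\mathcal W_q)=\min_wD(p\,\|\,q*w)$, where $w$ ranges over distributions and $*$ is convolution.*

(c) *If $\mathcal M(\rho)=(1-\gamma)\rho+\gamma I/d$ with $0<\gamma<1$, then $D^{\rm ver}(\mathrm{id}\|\mathcal M)=-\log(1-\gamma+\gamma/d)$.*

For $\sigma=I/d$, part (a) gives $\log d-[H_{\rm cb}(\mathcal N)]_+$. Here $H_{\rm cb}(\mathcal N)=\min_\rho\{H(\mathcal N^c(\rho))-H(\rho)\}$ is the completely bounded minimal entropy [14]. As a consequence,
$$
\lim_{n\to\infty}\frac1n\inf_{\rho\in\mathscr A_n}H(\rho)=[H_{\rm cb}(\mathcal N)]_+ .\tag{3}
$$
Thus the minimum output entropy, which is not additive [15], has a single-letter rate once the sender receives the environment.

Part (b) shows that adaptivity can be indispensable to the prover. Consider the entanglement-breaking qubit channels
$$
\mathcal N(\rho)=\tfrac13(2I-\rho),\qquad\mathcal M(\rho)=\tfrac13(I+\rho).
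$$
They differ by the spin flip $\rho\mapsto\sigma_y\rho^{\mathsf T}\sigma_y$, whose tensor powers permute the set of states. Hence $\mathscr A_n'=\mathscr B_n'$ for all $n$, and a non-adaptive prover can be imitated perfectly. Yet an adaptive prover attains the exponent $\log(6/5)$, even against an adaptive forger.

Part (c) shows that adaptivity can also help the forger. The exponent there is attained by sending $|0\rangle^{\otimes n}$, so entangled states give no better test of a noiseless channel. Against a non-adaptive forger, maximally entangled pairs do strictly better.

*Discussion.—* We have determined the Stein exponent, with a strong converse, for the case in which the owner of the device cooperates under one hypothesis and cheats under the other. The minimum output divergence of [1] remains the basic quantity, but it is now maximized under an entanglement budget. We do not know a bound on the dimension of $R$ in (1) or (2), so we make no claim that the exponent is computable in general. We also leave open the general exponent when either party is non-adaptive, and the optimal constant $c$ in Theorem 1.

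---

# Supplemental Material

Sections II and III prove Theorem 1 and Proposition 2 through the inequalities
$$
D^*\le D^{\rm ver}\le\liminf_n-\tfrac1n\log\beta^{\rm ver}_{n,\varepsilon}\le\limsup_n-\tfrac1n\log\beta^{\rm ver}_{n,\varepsilon}\le D^*.
$$
Section IV proves the corollaries and the examples. Section V contains two auxiliary lemmas.

## I. Preliminaries

### A. Conventions and known results

Write $\pi=I_A/|A|$. Suppose first that $\operatorname{supp}\mathcal N(I)\not\subseteq\operatorname{supp}\mathcal M(I)$. The prover sends $\pi$ in every round, and the tester accepts if some output is found outside $\operatorname{supp}\mathcal M(I)$. The prover passes with probability tending to one, and the forger never passes. Also $D^\infty(\mathcal N(\pi)\|\mathcal M)=\infty$, so Theorem 1 holds in this case.

From now on we assume the support inclusion and restrict $B$ to $\operatorname{supp}\mathcal M(I)$. Let $d=|B|$, and fix $\mu\in(0,1]$ with $\mathcal M(\pi)\ge\mu I$. Put $h_0=H(\mathcal N(\pi))$. If $h_0=0$, then $\mathcal N$ always outputs the same pure state.

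We use the following results.

**(F1)** [1, Theorem 1], with a constant null channel. Let $\rho_{RB}$ be a state and let $\varepsilon',\eta>0$. For all large $m$ there is a test $T_m$ with $\operatorname{Tr}\rho^{\otimes m}T_m\ge1-\varepsilon'$ that every $m$-round adaptive strategy for $\mathrm{id}_R\otimes\mathcal M$ passes with probability at most $e^{-m(D^\infty(\rho\|\mathcal M)-\eta)}$.

**(F2)** [12, 13]. Let a bipartite pure state have entanglement entropy $h$. Local operations convert $m$ copies into a maximally entangled state of entropy $mh-o(m)$. Conversely, $m$ copies can be prepared from a maximally entangled state of entropy $mh+o(m)$ by local operations and $o(m)$ classical bits sent in one direction. Both errors vanish as $m\to\infty$.

We also use data processing, the gentle measurement lemma, and the operator Jensen inequality $W^\dagger\varphi(X)W\le\varphi(W^\dagger XW)$ for an isometry $W$ and an operator concave function $\varphi$.

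### B. Chains

**Definition.** A *chain* of length $k$ with reference $R$ is a sequence of operators $Y_i\ge0$ on $RB^i$, for $0\le i\le k$, such that
$$
\mathcal M^\dagger(Y_i)\le Y_{i-1}\otimes I_A\qquad(1\le i\le k),
$$
where $\mathcal M^\dagger$ acts on $B_i$.

Chains are closed under sums, direct sums in $R$, and congruences $Y_i\mapsto C^\dagger Y_iC$ by linear maps $C:R'\to R$. Since $\mathcal M^\dagger$ is unital, $(Y\otimes I_{B^i})_i$ is a chain for every $Y\ge0$ on $R$. The tail $(Y_j,\dots,Y_k)$ of a chain is a chain with reference $RB^j$. By Lemma 13(a), every chain satisfies
$$
Y_i\le(d/\mu)\,Y_{i-1}\otimes I_B.\tag{4}
$$

## II. Proof of the achievable part

**Lemma 5** (Dual solutions give tests.) *$D^*\le D^{\rm ver}$.*

*Proof.* Let $(\rho,Y,Z)$ be feasible in (2). Put $y=\operatorname{Tr}\rho_{RB}\log Y$ and $z=\operatorname{Tr}\rho_R\log Z$. We may assume $y>z$, and we fix $0<\eta<(y-z)/2$. Define the spectral projectors
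$$
P=\{Z^{\otimes m}\le e^{m(z+\eta)}\},\qquad P'=\{Y^{\otimes m}\ge e^{m(y-\eta)}\},
$$
and let $T=PP'P$. By the law of large numbers, $\operatorname{Tr}\rho^{\otimes m}T\to1$. Since $P$ acts only on $R^m$,
$$
(\mathcal M^\dagger)^{\otimes m}(T)\le e^{-m(y-\eta)}PZ^{\otimes m}P\otimes I\le e^{-m(y-z-2\eta)}I.
$$
Data processing under $\{T,I-T\}$ gives $D^\infty(\rho\|\mathcal M)\ge y-z-2\eta$. Let $\eta\to0$. $\square$

**Lemma 6** (Recycling the reference.) *For every $\varepsilon\in(0,1)$, $\ \liminf_n-\frac1n\log\beta^{\rm ver}_{n,\varepsilon}\ge D^{\rm ver}$.*

*Proof.* If $\mathcal N$ has a constant output $\tau$, then $\rho_{RB}=\rho_R\otimes\tau$ and $D^\infty(\rho_{RB}\|\mathcal M)\le D^\infty(\tau\|\mathcal M)$. The claim then follows from (F1) with trivial $R$. Otherwise $h_0>0$, and $\mathcal N$ has positive classical capacity because it has two distinct outputs.

Fix $\rho_{RA}$ with $H(B|R)\ge0$, and abbreviate $D^\infty=D^\infty(\rho_{RB}\|\mathcal M)$. Consider three pure states shared between the tester and the prover:

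- $\phi$ is a purification of $\rho_{RA}$, of which the tester holds $R$. Its entanglement is $H(R)$.
- $\psi=U\phi$, of which the tester holds $RB$. Its entanglement is $H(RB)\ge H(R)$.
- $\chi$ arises when the prover purifies the input $\pi$ and the tester receives $B$. Its entanglement is $h_0$.

Fix an integer $K$ and $\eta,\varepsilon'>0$, and put $b=H(R)/h_0$. The protocol starts with $\lceil bm\rceil$ rounds that each create a copy of $\chi$. It then runs $K$ stages of three steps.

1. The prover creates $\lceil\eta m\rceil$ more copies of $\chi$.
2. The parties convert their entanglement into $\phi^{\otimes m}$ by (F2). The prover sends the $o(m)$ classical bits through $\lceil\eta m\rceil$ uses of the channel.
3. The prover sends the $m$ systems $A$ through the channel. The tester measures $R^mB^m$ with Kraus operators $\sqrt{T_m}$ and $\sqrt{I-T_m}$, where $T_m$ is the test of (F1).

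The tester accepts if all $K$ tests pass. The tester never sends anything, so these operations amount to a single test on all the outputs.

*Type-I error.* The first stage begins with entanglement at least $mH(R)$. If step 3 leaves the state $\psi^{\otimes m}$, so does the next stage. Step 1 adds a surplus of at least $\eta mh_0$, so step 2 succeeds with vanishing error. Step 3 fails with probability at most $\varepsilon'$ and disturbs $\psi^{\otimes m}$ by $O(\sqrt{\varepsilon'})$ in trace distance. The total error is $K(O(\sqrt{\varepsilon'})+o(1))$. This is below $\varepsilon$ for small $\varepsilon'$ and large $m$.

*Type-II error.* Condition on the forger having passed all earlier tests. At the start of step 3, the tester's $R^m$ and the forger's systems are in some joint state. An adversary for $\mathrm{id}_R\otimes\mathcal M$ could prepare this state itself, imitate the forger, and hand over the $i$th copy of $R$ in round $i$. By (F1), the conditional probability of passing is at most $e^{-m(D^\infty-\eta)}$. The type-II error is therefore at most $e^{-Km(D^\infty-\eta)}$.

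The protocol uses $\lceil bm\rceil+K(m+2\lceil\eta m\rceil)$ rounds. For general $n$, take the largest $m$ that fits and ignore the $O(1)$ remaining outputs. The exponent is at least
$$
\frac{K(D^\infty-\eta)}{b+K(1+2\eta)}.
$$
Let $K\to\infty$ and $\eta\to0$, and take the supremum over $\rho_{RA}$. $\square$

## III. Proof of the converse part

### A. The price of entanglement

Drop the entropy constraint in (2), and let $\mathscr K$ be the set of resulting pairs
$$
(g,h)=\big(\operatorname{Tr}\rho_{RB}\log Y-\operatorname{Tr}\rho_R\log Z,\ H(B|R)_\rho\big).
$$
Direct sums in $R$ show that $\mathscr K$ is convex. It contains $(0,h_0)$, and $g\le\log(d/\mu)$ by (4). Hence $0\le D^*<\infty$.

**Lemma 7** (Lagrange multiplier.) *There is $\lambda\ge0$ such that $g+\lambda h\le D^*$ for all $(g,h)\in\mathscr K$.*

*Proof.* If $h_0=0$, then $h=0$ throughout $\mathscr K$, and $\lambda=0$ works. Otherwise consider the function $x\mapsto\sup\{g:(g,h)\in\mathscr K,\ h\ge x\}$. It is concave, nonincreasing, and finite on $(-\infty,h_0]$, and its value at $0$ is $D^*$. Take $-\lambda$ to be a supergradient at $0$. $\square$

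We fix this $\lambda$ and put $a=1/(1+\lambda)$, so that $a\lambda=1-a$.

### B. Weights on the prover's memory

After dilating the prover's operations, round $i$ is an isometry
$$
W_i=(U\otimes I_{G_i})J_i:\ F_{i-1}\to BF_i,\qquad F_i=EG_i,\tag{5}
$$
where $J_i:F_{i-1}\to AG_i$ is an isometry and $F_i$ is everything the prover holds. Let $\Phi_i(X)=\operatorname{Tr}_BW_iXW_i^\dagger$. This is a channel, and $\Phi_i(I)\le dI$.

Fix $\nu\in(0,1/2)$ and put $\kappa=d/(\nu(1-2\nu))>1$.

**Definition.** A *$k$-round block* consists of isometries $W_1,\dots,W_k$ of the form (5), with $F_0$ arbitrary, and positive definite *weights* $\Gamma_i$ on $F_i$, for $0\le i\le k$, such that
$$
\Phi_i(\Gamma_{i-1})\le\Gamma_i,\qquad\Phi_i^\dagger(\Gamma_i)\le\kappa\,\Gamma_{i-1}.\tag{6}
$$
We write $W=W_k\cdots W_1:F_0\to B^kF_k$.

The first inequality makes $-\log\Gamma_i$ a linear substitute for the prover's entanglement. The second prevents this substitute from dropping too quickly, on any input. The prover's own reduced states satisfy the first inequality but need not satisfy the second, so we smooth them by a random walk in time.

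**Lemma 8** (Existence of weights.) *Every $n$-round strategy, for which $F_0=\mathbb C$, has weights satisfying (6) with $\Gamma_0\ge1$ and $\Gamma_n\le\frac{n+1}{\nu}(1-2\nu)^{-n}I$.*

*Proof.* On tuples $(X_0,\dots,X_n)$ of operators on $F_0,\dots,F_n$, define
$$
(\mathcal LX)_i=(1-2\nu)\Phi_i(X_{i-1})+\frac\nu d\,\Phi_{i+1}^\dagger(X_{i+1}),
$$
omitting terms whose index is out of range. For $X\ge0$ we have $\operatorname{Tr}\Phi_i^\dagger(X)=\operatorname{Tr}X\Phi_i(I)\le d\operatorname{Tr}X$. So $\mathcal L$ preserves positivity and multiplies the total trace of a positive tuple by at most $1-\nu$.

Let $S_i=I/|F_i|$ and $\tilde\Gamma=\sum_{j\ge0}\mathcal L^j(S)$. The total trace of $\tilde\Gamma$ is at most $(n+1)/\nu$. The identity $\tilde\Gamma=S+\mathcal L\tilde\Gamma$ gives
$$
\tilde\Gamma_i\ge S_i,\qquad\tilde\Gamma_i\ge(1-2\nu)\Phi_i(\tilde\Gamma_{i-1}),\qquad\tilde\Gamma_{i-1}\ge\frac\nu d\Phi_i^\dagger(\tilde\Gamma_i).
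$$
Take $\Gamma_i=(1-2\nu)^{-i}\tilde\Gamma_i$. $\square$

### C. Weighted seminorms

Given a block and a chain of the same length, put
$$
\Omega_i=Y_i\otimes\Gamma_i^{-\lambda}\quad\text{on }RB^iF_i.
$$
For a linear map $X:F_0\to B^kF_k$ and $s\in[0,1]$, define
$$
\|X\|_{(s)}:=\sup\big\|\Omega_k^{s/2}X\,\Omega_0^{-s/2}\big\|_\infty\in[0,\infty],
$$
where the supremum is over all references and all positive definite chains. Then $\|X\|_{(0)}=\|X\|_\infty$, and
$$
X^\dagger\Omega_k^sX\le\|X\|_{(s)}^2\,\Omega_0^s.\tag{7}
$$
When $s>0$ and $\|X\|_{(s)}<\infty$, inequality (7) extends to all chains by adding $\xi I$ and letting $\xi\to0$.

These quantities obey the triangle inequality. They are submultiplicative when a block is split into consecutive blocks, because the head and the tail of a chain are chains. The three-lines theorem, applied to $z\mapsto\Omega_k^{z/2}X\Omega_0^{-z/2}$, gives
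$$
\|X\|_{(s)}\le\|X\|_\infty^{1-s/s'}\,\|X\|_{(s')}^{s/s'}\qquad(0<s\le s'\le1).\tag{8}
$$

**Lemma 9** (A finite rate.) *Every $k$-round block satisfies $\|W\|_{(a)}^2\le(d/\mu)^k$.*

*Proof.* By Lemma 13(a) and (6),
$$
W_i\Gamma_{i-1}W_i^\dagger\le d\,I_B\otimes\Phi_i(\Gamma_{i-1})\le d\,I_B\otimes\Gamma_i.
$$
Equivalently, $\|\Gamma_i^{-1/2}W_i\Gamma_{i-1}^{1/2}\|_\infty^2\le d$, that is, $W_i^\dagger\Gamma_i^{-1}W_i\le d\,\Gamma_{i-1}^{-1}$. Operator Jensen and operator monotonicity give
$$
W_i^\dagger\Gamma_i^{-(1-a)}W_i\le d^{1-a}\,\Gamma_{i-1}^{-(1-a)}.
$$
By (4), $Y_i^a\le(d/\mu)^aY_{i-1}^a\otimes I_B$. Since $\Omega_i^a=Y_i^a\otimes\Gamma_i^{-(1-a)}$, we obtain $W_i^\dagger\Omega_i^aW_i\le(d/\mu)\,\Omega_{i-1}^a$. Iterate over $i$. $\square$

Let $L_k(s)$ be the supremum of $\|W\|_{(s)}$ over all $k$-round blocks. It is submultiplicative in $k$, and it is finite for $s\le a$ by Lemma 9 and (8). By Fekete's lemma we may define
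$$
\Delta(s):=\lim_{k\to\infty}\frac{2\log L_k(s)}{ks}=\inf_k\frac{2\log L_k(s)}{ks},\qquad\Delta_0:=\inf_{0<s\le a}\Delta(s)<\infty.\tag{9}
$$
The next two subsections show that $\Delta_0\le D^*$.

### D. Approximating a block

Let $f(x)=x/(1+x)$. For $r>0$ define
$$
\delta_k(r):=\sup\ \langle\psi|W^\dagger f(e^{-kr}\Omega_k)W|\psi\rangle\le1.
$$
The supremum is over all $k$-round blocks, all chains, and all unit vectors $\psi\in RF_0$ with $\langle\psi|\Omega_0|\psi\rangle\le1$. The following lemma plays the role of Gour's Stinespring approximation, as stated in [5, Lemma 2].

**Lemma 10** (Approximation.) *For every $k$-round block there is $X:F_0\to B^kF_k$ with*
$$
\|W-X\|_\infty^2\le\delta_k(r),\qquad\|X\|_{(1)}^2\le e^{kr}.
$$

*Proof.* Write $\delta=\delta_k(r)$. Let $\mathscr Q$ be the set of functions
$$
q(X)=\operatorname{Tr}\big[\tau(W-X)^\dagger(W-X)\big]+e^{-kr}\langle v|X^\dagger\Omega_kX|v\rangle.
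$$
Here $\tau>0$ is a state on $F_0$, the chain and its reference $R$ are arbitrary, and $v\in RF_0$ satisfies $\langle v|\Omega_0|v\rangle\le1$. Each $q$ is convex and coercive. The set $\mathscr Q$ is convex, by mixing the states $\tau$ and taking direct sums in $R$.

We claim that $\min_Xq(X)\le\delta$ for each $q\in\mathscr Q$. Let $\psi\in R'F_0$ purify $\tau$, with $|R'|=|F_0|$. It has full Schmidt rank, so $v=C\psi$ for some $C:R'\to R$. The chain $C^\dagger Y_iC$ gives operators $\Omega_i'$ with $\langle\psi|\Omega_0'|\psi\rangle\le1$, and
$$
q(X)=\|W\psi-X\psi\|^2+e^{-kr}\langle X\psi|\Omega_k'|X\psi\rangle.
$$
As $X$ varies, $X\psi$ ranges over all of $R'B^kF_k$. For $O\ge0$ we have
$$
\min_x\big\{\|u-x\|^2+\langle x|O|x\rangle\big\}=\langle u|f(O)|u\rangle,
$$
which proves the claim.

For finitely many $q_j\in\mathscr Q$, the minimax theorem and the convexity of $\mathscr Q$ now give $\min_X\max_jq_j(X)\le\delta$. The compact sets $\{X:q(X)\le\delta\}$ thus have the finite intersection property, so they have a common point $X$. Taking $v=0$ and varying $\tau$ gives the first bound. Dropping the first term of $q$ and varying $v$ and the chain gives the second. $\square$

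**Lemma 11** (Weak converse for blocks.) *If $r>D^*$, then $\limsup_k\delta_k(r)<1$.*

*Proof.* Fix a block, a chain and a vector $\psi$ as in the definition of $\delta_k(r)$. Let $\langle\cdot\rangle_i$ denote expectation in $\psi_i=W_i\cdots W_1\psi$.

*Step 1: enlarging the chain.* Replace $Y_i$ by $Y_i+(Y_0+\xi I)\otimes I_{B^i}$, with $\xi>0$ so small that $\xi\langle\Gamma_0^{-\lambda}\rangle_0\le1$. Since $f$ is operator monotone, this can only increase $\langle f(e^{-kr}\Omega_k)\rangle_k$. The new chain is positive definite and satisfies
$$
\langle\Omega_0\rangle_0\le3,\qquad Y_k\ge\tfrac12Y_0\otimes I_{B^k}.
$$

*Step 2: the mean.* Let $\tau_i$ be the marginal of $\psi_i$ on $F_i$, so that $\tau_i=\Phi_i(\tau_{i-1})$. Data processing and (6) give $D(\tau_i\|\Gamma_i)\le D(\tau_{i-1}\|\Gamma_{i-1})$. Since the states $\psi_i$ are pure, this reads
$$
\langle\log\Gamma_{i-1}\rangle_{i-1}-\langle\log\Gamma_i\rangle_i\le H(\tau_i)-H(\tau_{i-1})=H(B_i|RB^{i-1})_{\psi_i}.
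$$
The marginal of $\psi_i$ on $RB^i$ is an output of $\mathcal N$ with reference $RB^{i-1}$. Lemma 7, with $(Y,Z)=(Y_i,Y_{i-1})$, therefore gives $\langle\log\Omega_i\rangle_i-\langle\log\Omega_{i-1}\rangle_{i-1}\le D^*$. Summing over $i$,
$$
\langle\log\Omega_k\rangle_k\le kD^*+\langle\log\Omega_0\rangle_0.\tag{10}
$$

*Step 3: the lower tail.* The second inequality in (6) gives $W^\dagger\Gamma_kW\le\kappa^k\Gamma_0$, and hence $W^\dagger\Gamma_k^{1-a}W\le\kappa^k\Gamma_0^{1-a}$. Step 1 gives $Y_k^{-a}\le2Y_0^{-a}\otimes I$. Together these yield $W^\dagger\Omega_k^{-a}W\le2\kappa^k\Omega_0^{-a}$. By operator Jensen and operator monotonicity of the logarithm,
$$
\big\langle\log(I+\kappa^{-k}\Omega_k^{-a})\big\rangle_k\le\big\langle\log(I+2\Omega_0^{-a})\big\rangle_0.
$$
Adding $a$ times (10), and using concavity with $\langle\Omega_0\rangle_0\le3$, we get
$$
\big\langle\log(\Omega_k^a+\kappa^{-k}I)\big\rangle_k\le akD^*+\big\langle\log(\Omega_0^a+2I)\big\rangle_0\le akD^*+\log5.
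$$

*Step 4: Markov's inequality.* The observable $\log(I+\kappa^k\Omega_k^a)$ is nonnegative, and its mean is at most $k(aD^*+\log\kappa)+\log5$. Fix $r'\in(D^*,r)$. On the spectral subspace $\Omega_k>e^{kr'}$ this observable exceeds $k(ar'+\log\kappa)$. On the complement, $f(e^{-kr}\Omega_k)\le e^{-k(r-r')}$. Hence
$$
\delta_k(r)\le\frac{aD^*+\log\kappa+k^{-1}\log5}{ar'+\log\kappa}+e^{-k(r-r')},
$$
and the right side has a limit smaller than one. $\square$

### E. From the weak to the strong converse

The decomposition and the order of limits below are those of [5, Section 2.4].

**Lemma 12** (Rate at small order.) *$\Delta_0\le D^*$.*

*Proof.* Suppose that $D^*<r<\Delta_0<\ell$. By Lemma 11 there is $\theta<1$ with $\delta_k(r)\le\theta^2$ for all large $k$.

Choose $s_1\in(0,a]$ with $\Delta(s_1)<\ell$. Using $f(x)\le x^{s_1}$, inequality (7), and $\langle\psi|\Omega_0^{s_1}|\psi\rangle\le1$, we obtain
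$$
\zeta_k^2:=\delta_k(\ell)\le e^{-ks_1\ell}L_k(s_1)^2\longrightarrow0.
$$

For any $k$-round block, let $X$ and $X'$ be given by Lemma 10 at rates $r$ and $\ell$. Decompose
$$
W=X+(X'-X)+(W-X').
$$
For large $k$ the three terms satisfy
$$
\begin{aligned}
\|X\|_\infty&\le2,&\|X\|_{(1)}&\le e^{kr/2},\\
\|X'-X\|_\infty&\le\theta+\zeta_k,&\|X'-X\|_{(1)}&\le2e^{k\ell/2},\\
\|W-X'\|_\infty&\le\zeta_k,&\|W-X'\|_{(a)}&\le C^k.
\end{aligned}
$$
The last bound follows from Lemma 9 and (8), with a constant $C$ independent of $k$ and of the block.

Fix $t>0$ and put $s=t/k$, which is below $a$ for large $k$. Apply (8) to each term and take the supremum over blocks. Together with (9), this gives
$$
e^{t\Delta_0/2}\le L_k(s)\le2e^{tr/2}+(\theta+\zeta_k)^{1-s}2^se^{t\ell/2}+\zeta_k^{1-s/a}C^{t/a}.
$$
Let $k\to\infty$, and then let $\ell\downarrow\Delta_0$. The constant $\theta$ does not depend on $\ell$, so
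$$
1\le2e^{-t(\Delta_0-r)/2}+\theta.
$$
This is false for large $t$. $\square$

*Proof of Theorem 1 and Proposition 2.* Let $r>D^*$. Choose $\nu$ so that $D^*-\lambda\log(1-2\nu)<r$. By Lemma 12 there is $s\in(0,a]$ with
$$
\Delta(s)-\lambda\log(1-2\nu)<r.\tag{11}
$$

Let $T$ be a test and let $\rho\in\mathscr A_n$. Dilate the strategy that generates $\rho$ and equip it with the weights of Lemma 8. Then $W$ is a unit vector $|w\rangle$ purifying $\rho$.

By Lemma 14 there are chains with trivial reference, with $Y_n=T$, and with $Y_0$ arbitrarily close to $\beta(\mathscr B_n,T)$. Since $T\le T^s$, inequality (7) and $\Gamma_0\ge1$ give
$$
\operatorname{Tr}\rho T\le\|\Gamma_n\|_\infty^{\lambda s}\,\langle w|\Omega_n^s|w\rangle\le\|\Gamma_n\|_\infty^{\lambda s}L_n(s)^2\,Y_0^s.
$$
Therefore
$$
\operatorname{Tr}\rho T\le\Big[\Big(\frac{n+1}\nu\Big)^{\lambda}(1-2\nu)^{-\lambda n}\,e^{n(\Delta(s)+o(1))}\,\beta(\mathscr B_n,T)\Big]^s,
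$$
where the $o(1)$ term does not depend on $\rho$ or $T$. If $\beta(\mathscr B_n,T)\le e^{-nr}$, then by (11) the right side is at most $e^{-cn}$ for some $c>0$ and all large $n$.

In particular, $\limsup_n-\frac1n\log\beta^{\rm ver}_{n,\varepsilon}\le D^*$ for every $\varepsilon\in(0,1)$. With Lemmas 5 and 6, this proves both statements. $\square$

## IV. Exact exponents

*Proof of Corollary 3.* (a) If $\mathcal N=\mathcal M\circ\Lambda$, the input $\Lambda(\rho_{RA})^{\otimes m}$ makes every divergence in (1) vanish.

Now suppose there is no such $\Lambda$. We may assume the support inclusion, since otherwise the exponent is infinite. Let $J_{RB}$ be the Choi state of $\mathcal N$. It is not of the form $\mathcal M(\sigma_{RA})$. Indeed, such a $\sigma$ would have a maximally mixed marginal on $R$, and would be the Choi state of a channel $\Lambda$ with $\mathcal M\circ\Lambda=\mathcal N$.

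By separation, there is a Hermitian $O$ with $\operatorname{Tr}JO>0$ and $\mathcal M^\dagger(O)\le0$. For small $\xi>0$, the choice $Y=I+\xi O$ and $Z=I$ gives $(g,h)\in\mathscr K$ with $g>0$. If $h_0=0$, then $h=0$ already. Otherwise, a suitable convex combination with $(0,h_0)$ has $g>0$ and $h\ge0$. Hence $D^*>0$.

(b) The divergence of $\rho_{RBQ}$ from $\mathcal M\otimes\mathrm{id}_Q$ is its divergence from $\mathcal M$ with reference $RQ$. The condition $H(BQ|R)\ge0$ implies $H(B|RQ)\ge-\log|Q|$, which gives one inequality. Conversely, if $H(B|R)\ge-\log|Q|$, append a maximally mixed $Q$. Then $H(BQ|R)\ge0$, and the divergence does not decrease. If $\mathcal N$ is entanglement breaking, then $\rho_{RB}$ is separable, so $H(B|R)\ge0$ always holds. $\square$

*Proof of Corollary 4.* (a) Here
$$
D^\infty(\rho_{RB}\|\mathcal M)=D(\rho_{RB}\|\rho_R\otimes\sigma)=-H(B|R)-\operatorname{Tr}\rho_B\log\sigma.
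$$
Fix $\rho_A$. By data processing, $H(B|R)$ is smallest for a purification, where it equals $H(\mathcal N^c(\rho_A))-H(\rho_A)$. For trivial $R$ it equals $H(\mathcal N(\rho_A))\ge0$, and direct sums give every value in between. Its least nonnegative value is therefore $[H(\mathcal N^c(\rho_A))-H(\rho_A)]_+$. The objective is concave because $H(\rho)-H(\mathcal N^c(\rho))=H(B|E)_{U\rho U^\dagger}$ is concave.

(b) For the upper bound, use the input $\mathcal W_w(\rho_{RA})^{\otimes m}$. Since $\mathcal W_q\circ\mathcal W_w=\mathcal W_{q*w}$, data processing bounds the divergence by $D(p\|q*w)$.

For the lower bound, let $\rho_{RA}$ be maximally entangled. Then $\rho_{RB}=\sum_gp(g)\Pi_g$, where the $\Pi_g$ are the Bell projectors, and $H(B|R)=H(p)-\log d\ge0$. Let $w$ be a minimizer and put
$$
Y=\sum_{g:\,p(g)>0}\frac{p(g)}{(q*w)(g)}\,\Pi_g.
$$
First-order optimality of $w$ says that $\sum_{g:\,p(g)>0}p(g)\,q(g-g')/(q*w)(g)\le1$ for all $g'$. This is the inequality $\mathcal W_q^\dagger(Y)\le I$. Use $Y+\xi I$ and $Z=(1+\xi)I$ in (2), and let $\xi\to0$.

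(c) Put $x=1-\gamma+\gamma/d$. For the lower bound, take trivial $R$, $\rho=|0\rangle\langle0|$, $Y=|0\rangle\langle0|+\xi I$ and $Z=x+\xi$, and let $\xi\to0$.

For the upper bound, let $(\rho,Y,Z)$ be feasible in (2), and put $Y_R=\operatorname{Tr}_BY$ and $t=(1-\gamma)/x$. The operator constraint reads
$$
x\big(tY+(1-t)Y_R\otimes I\big)\le Z\otimes I.
$$
By operator monotonicity and concavity of the logarithm,
$$
\operatorname{Tr}\rho_R\log Z-\operatorname{Tr}\rho_{RB}\log Y\ge\log x+(1-t)\big(\operatorname{Tr}\rho_R\log Y_R-\operatorname{Tr}\rho_{RB}\log Y\big).
$$
Since $D(\rho_{RB}\|Y)\ge D(\rho_R\|Y_R)$, the last bracket is at least $H(B|R)\ge0$. Hence $D^*\le-\log x$. $\square$

*Proof of Eq. (3).* Put $h=[H_{\rm cb}(\mathcal N)]_+$. Every $\rho\in\mathscr A_n$ satisfies $H(\rho)\ge0$ and $H(\rho)=\sum_iH(B_i|B^{i-1})\ge nH_{\rm cb}(\mathcal N)$.

Conversely, apply Theorem 1 and Corollary 4(a) with $\sigma=I/d$, and use data processing under the test. This gives states $\rho\in\mathscr A_n$ with
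$$
n\log d-H(\rho)\ge(1-\varepsilon)\,n(\log d-h)-o(n).
$$
Let $\varepsilon\to0$. $\square$

*The two separations.* The qubit channels in the main text are $\mathcal W_p$ and $\mathcal W_q$ with $p=(0,\frac13,\frac13,\frac13)$ and $q=(\frac12,\frac16,\frac16,\frac16)$, the first entry being the identity. We have $H(p)=\log3>\log2$. Every $w$ satisfies $(q*w)(0)\ge\frac16$, so $D(p\|q*w)\ge\log\frac65$. Equality holds at $w=p$.

For the depolarizing channel, let the prover send $n/2$ maximally entangled pairs, and let the tester project onto them. A non-adaptive forger passes with probability at most $y^{n/2}$, where $y$ is the largest eigenvalue of $(\mathcal M^\dagger)^{\otimes2}(\Pi_0)$. For $0<\gamma<1$ and $d\ge2$,
$$
y=(1-\gamma)^2+\frac{2\gamma(1-\gamma)+\gamma^2}{d^2}<\Big(1-\gamma+\frac\gamma d\Big)^2.
$$
So the exponent against a non-adaptive forger is strictly larger than the one in Corollary 4(c).

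## V. Useful properties

**Lemma 13** (Partial trace bounds.) *Let $Y\ge0$ act on $RB$.*

(a) *We have $Y\le d\,(\operatorname{Tr}_BY)\otimes I_B$. If moreover $\mathcal M^\dagger(Y)\le Z\otimes I_A$, then $Y\le(d/\mu)Z\otimes I_B$.*

(b) *If $\mathcal M^\dagger(Y)\le Z\otimes I_A$ for a Hermitian $Z$, then $Z\ge0$.*

*Proof.* The average of $Y$ over the $d^2$ Weyl conjugations on $B$ equals $(\operatorname{Tr}_BY)\otimes I/d$, and it dominates $Y/d^2$. This is the first claim. The others follow from
$$
0\le\mu\operatorname{Tr}_BY\le\operatorname{Tr}_B[\mathcal M(\pi)Y]=\operatorname{Tr}_A[\pi\,\mathcal M^\dagger(Y)]\le Z.\qquad\square
$$

The last lemma is an instance of the semidefinite duality for quantum strategies [16].

**Lemma 14** (Tests give chains.) *For every test $T$ on $B^n$ and every $\xi>0$, there is a chain with trivial reference such that $Y_n=T$ and $Y_0\le\beta(\mathscr B_n,T)+\xi$.*

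*Proof.* Consider maximizing $\operatorname{Tr}T\mathcal M(\omega_n)$ over operators $\omega_i\ge0$ on $B^{i-1}A$, subject to
$$
\operatorname{Tr}\omega_1=1,\qquad\operatorname{Tr}_A\omega_{i+1}=\mathcal M(\omega_i)\quad(1\le i<n).
$$
A forger can realize every feasible point. After round $i$, its memory and $E_i$ purify $\mathcal M(\omega_i)$, and an isometry on these systems produces a purification of $\omega_{i+1}$. So the maximum is at most $\beta(\mathscr B_n,T)$.

The dual program minimizes $Y_0$ over Hermitian operators with $Y_n=T$ and $\mathcal M^\dagger(Y_i)\le Y_{i-1}\otimes I_A$. It is strictly feasible, by taking suitable multiples of the identity, so there is no duality gap. Each $Y_i$ is positive semidefinite by Lemma 13(b) and backward induction. $\square$
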